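# Vertices and Topology per Linear Region in ReLU Neural Networks of Given Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign sequences of the vertices of a ReLU network's canonical polyhedral complex determine the complex and the topology of the decision boundary. We determine how much longer this list can be than the list of linear regions, and how the answer depends on depth. Every network with $R$ regions has at most $R^{\alpha}$ vertices, where $\alpha=\log_2(1+\sqrt2)=1.2715\ldots$, whatever its input dimension, architecture and weights. This exponent is optimal, but no fixed depth attains it generically, at any width. For generic, supertransversal networks with $L$ hidden layers, the optimal exponent $\alpha_L$ satisfies $\alpha_1=1<\alpha_2$ and
$$2^{-4L}\le \alpha-\alpha_L\le 2^{-1-L/2}.$$
The same estimates hold for the total Betti number of the decision boundary. Depth therefore increases topological expressivity polynomially even among networks with equally many regions.

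## 1 Introduction

A fully-connected ReLU network divides its input space into the cells of its canonical polyhedral complex [2]. The size of this complex is usually measured by its number of top-dimensional regions [3, 4]. Masden [1] showed that the activation patterns of the regions do not determine the complex, whereas the sign sequences of the vertices do. The algorithm of [1] accordingly lists the vertices, and builds from them a chain complex for the decision boundary. Its running time is justified by a count of regions.

We ask what it costs to pass from regions to vertices. For a hyperplane arrangement it costs nothing, since there are no more vertices than regions. For deep networks we find a polynomial cost, with an exponent governed by depth. The cost cannot be avoided by choosing a smaller chain complex, because it is already present in the Betti numbers.

Our contributions are the following.

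- We prove that every ReLU network with $R$ regions has at most $R^\alpha$ vertices, where $\alpha=\log_2(1+\sqrt2)$. No genericity is assumed.
- We prove that a generic, supertransversal network with $L$ hidden layers has at most $2L\,R^{\alpha-2^{-4L}}$ vertices. The same bound holds for the total Betti number of its decision boundary.
- For every $L\ge2$ we construct open sets of fully-connected networks in which both quantities are at least $R^{\alpha-2^{-1-L/2}}$. Thus $\alpha$ is optimal, and coming within $\varepsilon$ of it takes $\Theta(\log(1/\varepsilon))$ layers.
- We deduce a depth separation with no restriction on width. Some decision boundaries made with $8L$ hidden layers need polynomially more regions to be matched topologically with $L$.

## 2 Related work

The canonical polyhedral complex is introduced in [2], and its duality with a subcomplex of a cube is proved in [1]. Since $R$ vertices of a cube span at most $R^{\log_2 3}$ faces (cf. [9]), this duality bounds the exponent for generic, supertransversal networks by $1.585$. We know of no better earlier bound that is independent of the input dimension $d$.

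For hyperplane arrangements, the average $k$-cell has at most $2k$ facets and the vertices do not outnumber the regions [7]. Theorem 3.1 of [8] states the same bound $2k$ for deep networks, under the hypotheses of [1]. If $f_k$ counts $k$-cells, that statement reads $(d-k+1)f_{k-1}\le kf_k$, and multiplying over $k$ gives $f_0\le f_d$. Our examples show that it fails in general, already with two hidden layers.

Betti numbers are used to compare deep and shallow networks in [5], and for ReLU networks in [6]. The upper bound in [6] on intermediate Betti numbers is the $d$th power of a bound on regions. The depth separation in [6] compares networks with equally many neurons, and comes from the larger number of regions created by folding [3]. We hold the number of regions fixed, so folding alone gives no advantage.

Several of our tools come from polytope theory. Sweeping in two opposite directions is the idea behind McMullen's upper bound theorem [10], and a step in our sweep is related to the fact that a hyperplane cannot cut all low-dimensional faces of a polytope [20]. Kalai [12] applied Stanley's Lefschetz theorem [11] to subcomplexes of polytopes, as we do. Our passage from vertices to Betti numbers is a standard piecewise linear Morse argument, cf. [13].

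The building blocks of our examples are real moment-angle manifolds of cyclic polytopes [18]. These mirrored polytopes also underlie surfaces of large genus [17] and neighborly cubical spheres and polytopes [14, 15, 16], which are the closest earlier constructions. Those works do not consider networks or depth.

## 3 Counting vertices by regions

Statements are numbered as in the Appendix, which contains the proofs.

### 3.1 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be a fully-connected ReLU network with $L$ hidden layers. Its *node maps* $z_1,\dots,z_N$ are the pre-activations of its neurons, listed layer by layer and ending with $z_N=F$. The *sign sequence* of $x$ is $(\operatorname{sgn}z_i(x))_i$. The points with a given sign sequence form a *cell* of the canonical polyhedral complex $\mathcal C(F)$.

We write $R(F)$ for the number of $d$-cells, or *regions*, and $V(F)$ for the number of vertices. The *decision boundary* is $Z=F^{-1}(0)$. Following [1] we use its one-point compactification, and let $\beta(F)$ be the total dimension of the reduced mod-two homology of that space. For compact $Z$ this is the sum of the mod-two Betti numbers of $Z$.

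We call $F$ *simple* if the codimension of each cell equals the number of zeros in its sign sequence. Generic, supertransversal networks are simple, and have full measure in every architecture [1, Lemmas 12 and 16]. Throughout,
$$t=\sqrt2-1,\qquad t(t+2)=1,\qquad \alpha=\log_2(2+t).$$

### 3.2 A bound for all networks

**Theorem 8.** *Every ReLU network satisfies $V(F)\le R(F)^\alpha$.*

We give each cell the weight $\tau^{\operatorname{codim}}$, for $0<\tau\le 1$, and prove
$$\big(\tau(\tau+2)\big)^{d/2}\,V(F)\ \le\ \sum_{C\in\mathcal C(F)}\tau^{\operatorname{codim}C}\ \le\ R(F)^{\log_2(2+\tau)}. \tag{1}$$
The dimension disappears at $\tau=t$. Taking $\tau=1/\log_2R$ instead gives $V\le 2R(\log_2R)^{d/2}$ for $R\ge2$. An exponent above one therefore requires the input dimension to grow.

### 3.3 The bound at fixed depth

**Theorem 12.** *If $F$ is simple and has $L$ hidden layers and $R$ regions, then*
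$$V(F),\ \beta(F)\ \le\ 2L\,R^{\alpha-2^{-4L}}.$$
*If $L=1$, both are at most $R(1+\log_2R)$.*

Within a cell of the earlier layers, the neurons of one layer form a hyperplane arrangement. This flatness lowers the exponent for that layer's share of the regions. The difficulty is that different layers may do most of the subdividing in different parts of input space. We therefore need an inequality for arbitrary open unions of cells, which we obtain from the hard Lefschetz theorem.

## 4 Networks with many vertices per region

### 4.1 One layer

Let $Q$ be a simple $2k$-polytope with $n$ facets. Using the slacks of its facet inequalities as coordinates, write
$$Q=\{y\in\mathbb R^n: y\ge0,\ \Gamma y=b\},$$
where $\Gamma$ has $n-2k$ independent rows. Since $Q$ is bounded, the row space of $\Gamma$ contains a positive vector, so it has a basis of positive vectors. We take every entry of $\Gamma$ to be positive.

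With absolute values taken coordinatewise, the layer $u\mapsto\Gamma|u|-b$ has zero set
$$X(Q)=\{u\in\mathbb R^n:|u|\in Q\}.$$
This consists of $2^n$ reflected copies of $Q$. For suitable $Q$ its total Betti number is about $2^{\alpha n}$, while the output dimension of the layer is only about $n/\sqrt2$.

### 4.2 Stacking the layers

Fix $L\ge2$ and a large $d$. Put $d_1=d$, and for $\ell<L$ put
$$k_\ell=\Big\lfloor\tfrac{2-\sqrt2}{4}\,d_\ell\Big\rfloor,\qquad d_{\ell+1}=d_\ell-2k_\ell=d_\ell/\sqrt2+O(1).$$
Let $Q_\ell$ be polar to the cyclic $2k_\ell$-polytope with $d_\ell$ vertices, with data $\Gamma_\ell,b_\ell$ as above. Let $\zeta(s)$ be the distance from $s\in\mathbb R$ to $\{0,2,\dots,14\}$. Define
$$u^1=x,\qquad u^{\ell+1}=\lambda_\ell\big(\Gamma_\ell|u^\ell|-b_\ell\big),\qquad f(x)=\sum_{j=1}^{d_L}\zeta(u^L_j)-q-\tfrac12. \tag{2}$$
The integer $q$ is chosen in Lemma 13, and the constants $\lambda_\ell>0$ in Lemma 14. The zero set of $f$ is then a product with one factor for each layer. Implementing (2) with ReLU neurons gives our examples.

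**Theorem 15.** *Let $L\ge2$, and let $R$ be sufficiently large. There is an architecture with $L$ hidden layers and $O(\log R)$ neurons, and a nonempty open set of its parameters, in which every simple network has at most $R$ regions, a compact decision boundary, and*
$$V(F)\ \ge\ \beta(F)\ \ge\ R^{\alpha-2^{-1-L/2}}.$$

For $L=2$ the proof gives an exponent greater than $1.05$.

## 5 Applications to network decision boundaries

Let $\alpha_L$ be the infimum of those $a$ for which $V(F)=O(R(F)^a)$ over all generic, supertransversal networks with $L$ hidden layers, of all widths and input dimensions.

**Corollary 16.**

1. *We have $\alpha_1=1<\alpha_2$, and $2^{-4L}\le\alpha-\alpha_L\le2^{-1-L/2}$ for all $L\ge 1$. The same is true if $V$ is replaced by $\beta$ in the definition of $\alpha_L$.*
2. *For every $L$ and all large $R$, some generic, supertransversal network $F$ with $8L$ hidden layers and at most $R$ regions has the following property. Every simple network $F'$ with at most $L$ hidden layers and $\beta(F')\ge\beta(F)$ has at least $R^{1+2^{-4L}/3}$ regions.*

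These results also limit the method of [1]. Its output never contains more than $R^\alpha$ sign sequences. On the networks of Theorem 15, any algorithm that lists the vertices, or writes down any chain complex with the homology of the decision boundary, needs at least $R^{\alpha-2^{-1-L/2}}$ steps. The regions of the same networks can be listed with $O(R\log R)$ linear programs, by branching on one neuron at a time.

## 6 Conclusion and further directions

We have found the optimal dimension-free exponent relating vertices to regions, and shown that the exponents at fixed depth approach it at an exponential rate without reaching it. We have not determined $\alpha_L$ for any $L\ge2$, and the bases $16$ and $\sqrt2$ in our two estimates differ. We also do not know whether $\alpha_{L+1}>\alpha_L$ for every $L$, or whether Theorem 12 extends to networks that are not simple.

## A Mathematical Background and Proofs

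### A.1 Mathematical Background

**Definition 1.** For $0\le i\le N$, let $\mathcal K_i$ be the set of nonempty fibers of $(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_i)$. Thus $\mathcal K_0=\{\mathbb R^d\}$ and $\mathcal K_N=\mathcal C(F)$. Let $\mathcal C_\ell$ be the $\mathcal K_i$ reached at the end of layer $\ell$, with $\mathcal C_0=\mathcal K_0$. For $G\in\mathcal K_i$, let $r(G)$ be the number of cells of $\mathcal C(F)$ that lie in $G$ and have dimension $\dim G$.

Cells are relatively open convex polyhedra, and the closures of the cells of $\mathcal K_i$ form a polyhedral complex [1, 2]. One cell is a face of another exactly when its sign sequence is obtained by setting entries to zero.

The map $z_{i+1}$ is affine on the closure of each $G\in\mathcal K_i$. It either has constant sign on $G$, or *cuts* $G$ into a hyperplane section $G_0$ and two cells $G_\pm$ of dimension $\dim G$.

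**Lemma 2** (cf. [1, Theorem 20]). *If $F$ is simple, the following hold in every $\mathcal K_i$.*

*(a) The codimension of a cell is the number of zeros in its sign sequence.*

*(b) Replacing any of these zeros by arbitrary signs gives the sign sequence of a cell.*

*Proof.* Assume both claims for $\mathcal K_i$, and let $G\in\mathcal K_i$. The map $z_{i+1}$ cannot vanish identically on $G$, since a cell counted by $r(G)$ would then have too many zeros. So if $z_{i+1}$ has a zero in $G$, it cuts $G$. By continuity, each nonzero sign it takes on $G$ is also taken on every cell having $G$ as a face. In particular, if it cuts $G$, it cuts all those cells. Both claims follow for $\mathcal K_{i+1}$. ∎

The face ring $\mathbb R[\Delta]$ of a simplicial complex has Hilbert series $\sum_{\sigma\in\Delta}(x/(1-x))^{|\sigma|}$. We use the following consequence of the hard Lefschetz theorem.

**Theorem 3** (Stanley [11]). *The face ring of the boundary of a simplicial $e$-polytope contains $e+1$ linear forms such that the quotient by them vanishes in all degrees greater than $e/2$.*

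Call a system of affine equations and weak inequalities *nondegenerate* if, at each solution, the gradients of the equations and of the tight inequalities are linearly independent. The next statement is the usual stability of simple polytopes, cf. [19, §2.5].

**Lemma 4.** *Suppose a nondegenerate system has a nonempty bounded solution set. Then every sufficiently close system is nondegenerate, has a nearby bounded solution set, and realizes the same sets of tight inequalities.*

Finally, suppose $Q$ is polar to the cyclic $2k$-polytope with $n$ vertices. Summing over its nonempty faces gives [19, Ch. 8]
$$\sum_{G}s^{\operatorname{codim}G}=\sum_{i=0}^{2k}h_is^i(1+s)^{2k-i},\qquad h_i=h_{2k-i}=\binom{n-2k-1+i}{i}\quad(i\le k). \tag{3}$$

### A.2 New Definitions and Proofs

We begin with arbitrary networks.

**Lemma 5.** *Suppose $z_{i+1}$ cuts $G\in\mathcal K_i$. There is an injection $C\mapsto C_+$ from the cells of $\mathcal C(F)$ in $G_0$ to those in $G_+$, such that $C$ is a facet of $C_+$. The same holds for $G_-$.*

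*Proof.* Since $C\subset\overline{G_+}$, it is a face of some cell $D\subset G_+$. The faces of $D$ having $C$ as a facet affinely span $D$, so $z_{i+1}$ is positive on one of them. Call it $C_+$. It lies in $\overline G$ and its closure meets the relatively open set $G$, so it lies in $G$, and hence in $G_+$.

The zero set of $z_{i+1}$ in $\overline{C_+}$ is a proper face containing the facet $\overline C$, so it equals $\overline C$. Thus $C_+$ determines $C$. ∎

**Lemma 6.** *Let $\tau>0$ and $p=\log_2(2+\tau)$. For $i\le j$ and $G\in\mathcal K_i$,*
$$\sum_{H\in\mathcal K_j,\ H\subset G}\tau^{\dim G-\dim H}\,r(H)^p\le r(G)^p .$$

*Proof.* By induction it suffices to treat a single cut. Let $a\ge b$ be the numbers $r(G_\pm)$. Then $r(G)=a+b$, and $r(G_0)\le b$ by Lemma 5. Since $p>1$, the difference $(a+b)^p-a^p$ increases with $a$. It is therefore at least $(2^p-1)b^p=b^p+\tau b^p$. ∎

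Taking $i=0$ and $j=N$ gives the right half of (1). We now prove the left half.

**Lemma 7.** *For $0<\tau\le1$, we have $(\tau(\tau+2))^{d/2}\,V(F)\le\sum_{C\in\mathcal C(F)}\tau^{\operatorname{codim}C}$.*

*Proof.* Fix a vertex $v$, and let $\operatorname{St}(v)$ be the set of cells whose closures contain $v$. Let $G^i$ be the cell of $\mathcal K_i$ containing $v$, and set
$$S_i=\sum_{C\in \operatorname{St}(v),\ C\subset G^i}\tau^{\dim G^i-\dim C}.$$
If $\dim G^{i+1}=\dim G^i$, then $S_i\ge S_{i+1}$. Otherwise $G^{i+1}=(G^i)_0$, and Lemma 5 gives $S_i\ge(2+\tau)S_{i+1}$. The second case occurs $d$ times and $S_N=1$, so
$$\sum_{C\in\operatorname{St}(v)}\tau^{\operatorname{codim}C}\ge(2+\tau)^d. \tag{4}$$

Choose a linear function $c$, the same for all $v$, that is nonconstant on every 1-cell. Let $A(v)$ consist of the cells of $\operatorname{St}(v)$ on whose closure $c$ is minimized at $v$. Define $B(v)$ likewise with "maximized". We construct an injection
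$$\operatorname{St}(v)\to A(v)\times B(v),\qquad C\mapsto(C',C''),\qquad\text{with }\dim C'+\dim C''\ge\dim C .$$

Let $T$ be the tangent cone of $\overline C$ at $v$. It is pointed, and we scale the generators $e_j$ of its extreme rays so that $c(e_j)=\pm1$. Choose $x$ in the relative interior of $T$, outside every proper subspace of $\operatorname{span}T$ spanned by some of the $e_j$. The representations $x=\sum\mu_je_j$ with $\mu\ge0$ form a compact set. Take one that maximizes $\sum\mu_j$. Write $x=x'+x''$, where $x'$ collects the terms with $c(e_j)=1$. Let $T'$ and $T''$ be the faces of $T$ containing $x'$ and $x''$ in their relative interiors.

We can write $x'=\sum\nu_je_j$ using all generators of $T'$, with every $\nu_j>0$. Then
$$\sum\nu_j\ge c(x')=\sum_{c(e_j)=1}\mu_j.$$
Maximality forces equality, so $c=1$ on all generators of $T'$. Likewise $c=-1$ on all generators of $T''$. The corresponding faces $C'$ and $C''$ of $C$ therefore lie in $A(v)$ and $B(v)$.

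By the choice of $x$, the cones $T'$ and $T''$ together span $\operatorname{span}T$. This gives the inequality on dimensions. It also shows that $y'+y''$ is relatively interior to $T$ whenever $y'$ and $y''$ are relatively interior to $T'$ and $T''$. Hence $(C',C'')$ determines $C$.

Let $a(v)$ and $b(v)$ be the sums of $\tau^{\operatorname{codim}}$ over $A(v)$ and $B(v)$. Since $\tau\le1$, the injection and (4) give
$$a(v)b(v)\ge\sum_{C\in\operatorname{St}(v)}\tau^{2d-\dim C}\ge(\tau(\tau+2))^d.$$
Thus $\frac12(a(v)+b(v))\ge(\tau(\tau+2))^{d/2}$. Each cell lies in at most one $A(v)$ and at most one $B(v)$, so summing over $v$ proves the lemma. ∎

**Theorem 8.** *Every ReLU network satisfies $V(F)\le R(F)^\alpha$.*

*Proof.* Set $\tau=t$ in (1). ∎

We turn to the effect of depth. A polyhedron, bounded or not, is *simple* if each nonempty face of codimension $j$ lies in exactly $j$ facets. A family of faces or cells is *upward closed* if, along with each member $G$, it contains everything having $G$ as a face.

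**Lemma 9.** *Let $U$ be an upward closed family of nonempty faces of a simple $e$-dimensional polyhedron. Then*
$$\sum_{G\in U}(1/2)^{\operatorname{codim}G}\le2\cdot3^{e/2}\sum_{G\in U}(t/2)^{\operatorname{codim}G}.$$

*Proof.* We may assume $e\ge1$ and $U\ne\emptyset$. Identifying each face with the set of facets containing it turns $U$ into a simplicial complex $\Delta$. Intersect the polyhedron with a large simplex in general position whose interior meets every face. The result is a simple $e$-polytope, so $\Delta$ is a subcomplex of the boundary of a simplicial $e$-polytope.

The ring $\mathbb R[\Delta]$ is a quotient of the ring in Theorem 3. It is therefore generated in degrees at most $e/2$ as a module over a polynomial ring in $e+1$ variables. Adjoin homogeneous generators one at a time, and take the standard monomials of each cyclic quotient. This expresses the Hilbert series as a finite sum
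$$H(x)=\sum_\nu x^{k_\nu}\sum_{a\in O_\nu}x^{|a|},$$
where $k_\nu\le e/2$ and each $O_\nu\subset\mathbb Z_{\ge0}^{e+1}$ is downward closed.

The quantity $(1-x)^{e+1}\sum_{a\in O_\nu}x^{|a|}$ is the probability that a vector of independent geometric random variables with ratio $x$ lies in $O_\nu$. These variables increase stochastically with $x$, so the probability is nonincreasing. Hence $x^{-e/2}(1-x)^{e+1}H(x)$ is nonincreasing on $(0,1)$.

Compare $x=t^2$ with $x=1/3$, using $1-t^2=2t$. This gives $H(1/3)\le3t\cdot3^{e/2}H(t^2)$. The two values of $H$ are the two sums in the statement, and $3t<2$. ∎

Put $\gamma=\log_2(1+2/\sqrt3)=1.1074\ldots$, so that $\alpha-\gamma>0.164$.

**Lemma 10.** *Let $F$ be simple, and let $U\subset\mathcal C_{\ell-1}$ be upward closed. The number of cells of $\mathcal C_\ell$ contained in members of $U$ is at most*
$$2\cdot3^{d/2}\sum_{G\in U}t^{\operatorname{codim}G}\,r(G)^\gamma .$$

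*Proof.* For a set $J$ of neurons in layer $\ell$, let $M_J$ be their common zero set, with $M_\emptyset=\mathbb R^d$. The node maps of layer $\ell$ are affine on each $G\in\mathcal C_{\ell-1}$. By Lemma 2, the set $M_J\cap G$ is empty or has codimension $|J|$ in $G$. It follows that
$$\sum_{H\in\mathcal C_\ell,\ H\subset G}\tau^{\dim G-\dim H}=\sum_{J:\ M_J\cap G\ne\emptyset}(1+\tau)^{|J|}. \tag{5}$$
Indeed, both sides equal $1$ when there are no hyperplanes. Inserting a hyperplane increases each side by $1+\tau$ times the same expression for the arrangement induced on that hyperplane, so (5) holds by induction.

Let $U_J$ be the set of $G\in U$ that meet $M_J$. By (5) with $\tau=1$, the number to be bounded is $\sum_J2^{|J|}|U_J|$.

Fix $J$, and let $P$ be a region of $\mathcal C_{\ell-1}$ that meets $M_J$. By Lemma 2, $\overline P\cap M_J$ is a simple polyhedron of dimension $d-|J|$. Its faces correspond to the faces of $P$ that meet $M_J$, with the same codimensions. Apply Lemma 9 to the faces coming from $U_J$, and sum over $P$. By Lemma 2(b), each $G\in U_J$ is a face of exactly $2^{\operatorname{codim}G}$ regions, all of which meet $M_J$. Therefore
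$$|U_J|\le2\cdot3^{(d-|J|)/2}\sum_{G\in U_J}t^{\operatorname{codim}G},$$
and so
$$\sum_J2^{|J|}|U_J|\le2\cdot3^{d/2}\sum_{G\in U}t^{\operatorname{codim}G}\sum_{J:\ M_J\cap G\neq\emptyset}(2/\sqrt3)^{|J|}.$$
By (5) and Lemma 6 with $\tau=2/\sqrt3-1$, and since $r(H)\ge1$, the inner sum is at most $r(G)^\gamma$. ∎

**Lemma 11.** *If $F$ is simple and its first weight matrix has rank $d$, then $\beta(F)\le V(F)$.*

*Proof.* Let $g$ be the sum of the $|z_i|$ over the first layer, plus a small generic linear function. Then $g$ is affine on cells, is nonconstant on edges, separates vertices, and tends to $+\infty$ at infinity. So $g$ attains its minimum on each closed cell at a unique vertex.

The mod-two chain complex computing $\beta(F)$ has one generator for each cell of $Z$, and sends a cell to the sum of its facets [1, §4.2]. The cells on which $\min g$ is at least a given value span a subcomplex. The resulting filtration has one quotient for each vertex $v\in Z$, spanned by the cells of $Z$ with lowest vertex $v$.

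By Lemma 2, the cells of $Z$ at $v$ arise by filling in some of the $d-1$ zeros of $v$ other than the output coordinate. Each such zero gives two edges at $v$, of which some number $m\in\{0,1,2\}$ ascend. A cell has lowest vertex $v$ exactly when all its edges at $v$ ascend.

The quotient is thus a tensor product of $d-1$ complexes $\mathbb F_2^{m}\to\mathbb F_2$, each map being the sum of the coordinates. Each factor has homology of dimension $|m-1|\le1$. So each vertex contributes at most one to $\beta(F)$. ∎

**Theorem 12.** *If $F$ is simple and has $L$ hidden layers and $R$ regions, then $V(F)$ and $\beta(F)$ are at most $2L\,R^{\alpha-2^{-4L}}$. If $L=1$, both are at most $R(1+\log_2R)$.*

*Proof.* Passing to the quotient by the kernel of the first weight matrix preserves simplicity and $R$. It also preserves $\beta$, since the compactified boundaries differ by suspensions. By Lemma 11 it is therefore enough to bound $V$.

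Put $\rho_\ell=R^{16^{-\ell}}$. If $\rho_L\le2$, the first claim follows from Theorem 8, so assume $\rho_L>2$. Call $G\in\mathcal C_\ell$ *heavy* if $r(G)\ge\rho_\ell$. The single cell of $\mathcal C_0$ is heavy. No cell of $\mathcal C_L$ is heavy, since only the output neuron remains to cut it.

The heavy cells of $\mathcal C_\ell$ form an upward closed family. To see this, note that the cells counted by $r(G)$ extend the sign sequence of $G$ by strings without zeros. By Lemma 2(b), the same strings extend every cell having $G$ as a face.

Let $U$ be the family of heavy cells of $\mathcal C_{\ell-1}$. Lemma 6 with $\tau=t$ gives
$$\sum_{G\in U}t^{\operatorname{codim}G}r(G)^\gamma\le\rho_{\ell-1}^{\gamma-\alpha}\sum_{G\in\mathcal C_{\ell-1}}t^{\operatorname{codim}G}r(G)^\alpha\le\rho_{\ell-1}^{\gamma-\alpha}R^\alpha .$$
By Lemma 10, at most $2\cdot3^{d/2}\rho_{\ell-1}^{\gamma-\alpha}R^\alpha$ cells of $\mathcal C_\ell$ lie in heavy cells of $\mathcal C_{\ell-1}$.

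For each cell of $\mathcal C(F)$, consider the first $\ell\in\{1,\dots,L\}$ at which the cell of $\mathcal C_\ell$ containing it is not heavy. By Lemma 6 with $\tau=1$, a cell of $\mathcal C_\ell$ that is not heavy contains at most $\rho_\ell^{\log_23}$ cells of $\mathcal C(F)$. Lemma 7 with $\tau=1$ now gives
$$V(F)\le3^{-d/2}|\mathcal C(F)|\le2R^\alpha\sum_{\ell=1}^L\rho_\ell^{\,\log_23-16(\alpha-\gamma)} .$$
Since $\log_23-16(\alpha-\gamma)<1.585-2.624<-1$, each term of the sum is at most $1/\rho_L$. This proves the first claim.

For $L=1$, apply (5) to $G=\mathbb R^d$. Let $m_j$ count the sets $J$ of size $j$ with $M_J\ne\emptyset$. The constant term shows that $\sum_j m_j\le R$. The coefficients of $\tau^d$ and $\tau^{d-1}$ show that $\mathcal C_1$ has $m_d$ vertices and $dm_d+m_{d-1}$ edges. The output neuron adds at most one vertex on each edge, so $V\le(d+1)R$. If $V>0$, then $2^d\le R$ by Lemma 2(b). ∎

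It remains to analyze the construction of Section 4. Write $w=d_L$, and let $Z_\ell\subset\mathbb R^{d_\ell}$ be the zero set of $f$ regarded as a function of $u^\ell$. For a compact space, $\beta$ denotes its total mod-two Betti number.

**Lemma 13.** *For large $d$ we have $\beta(X(Q_\ell))=\Omega(2^{\alpha d_\ell}/\sqrt{d_\ell})$. For some integer $q$ with $0\le q<w$ we have $\beta(Z_L)\ge(15^w-1)/(2w)$.*

*Proof.* Write $n=d_\ell$ and $k=k_\ell$. A face of $Q_\ell$ of codimension $j$ has $2^{n-j}$ copies in $X(Q_\ell)$. Setting $s=-1/2$ in (3) shows that the Euler characteristic is $2^{n-2k}\sum_i(-1)^ih_i$.

The $h_i$ increase up to $i=k$, and $h_{k-1}/h_k=k/(n-k-1)\le1/4$ for large $n$. Hence
$$\beta(X(Q_\ell))\ge2^{n-2k}(h_k-2h_{k-1})\ge2^{n-2k-1}\binom{n-k-1}{k}.$$
Multiplied by $t^{n-1}$, the right side becomes $\binom{n-k-1}{k}(t^2)^k(2t)^{n-2k-1}$. Since $t^2+2t=1$, this is a binomial probability. Our $k$ is within $O(1)$ of the mean $(n-k-1)t^2$, so the probability is $\Theta(n^{-1/2})$. The first claim follows because $1/t=2^\alpha$.

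For the second claim, let $Y=\{u:\sum_j\zeta(u_j)\le q+\frac12\}$. Moving each coordinate into $[0,14]$ deformation retracts $Y$ onto $Y\cap[0,14]^w$. Give $[0,14]^w$ the cubical grid whose vertices have even coordinates.

On an $i$-dimensional cube of this grid, $\sum_j\zeta(u_j)$ equals $i$ minus the $\ell_1$-distance to the center. So cubes with $i\le q$ lie in $Y$. For $i>q$, radial projection from the center pushes the part of $Y$ in the cube to its boundary, staying in $Y$. Working downward in dimension deformation retracts $Y$ onto the $q$-skeleton.

The grid is contractible and has $15^w$ cells, so the ranks of its boundary maps $\partial_1,\dots,\partial_w$ sum to $(15^w-1)/2$. The reduced homology of its $q$-skeleton has dimension $\operatorname{rank}\partial_{q+1}$. Choose $q$ to maximize this rank. The Mayer–Vietoris sequence for the two closed sides of $Z_L$ in $\mathbb R^w$ shows that $\tilde H_*(Y)$ is a summand of $\tilde H_*(Z_L)$. ∎

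The *main neurons* of (2) are the coordinates of $u^1,\dots,u^{L-1}$ and the functions $u^L_j-a$ for $a=0,\dots,14$. Prescribing a weak sign for each main neuron in layers $\ell,\dots,L$ makes all of them, and $f$, affine in $u^\ell$. This describes a *piece* of $Z_\ell$ by one affine equation and a system of affine inequalities.

**Lemma 14.** *The $\lambda_\ell$ can be chosen so that every nonempty piece of $Z_1=f^{-1}(0)$ is bounded and nondegenerate, and $Z_1$ is homeomorphic to $X(Q_1)\times\dots\times X(Q_{L-1})\times Z_L$.*

*Proof.* A nonempty piece of $Z_L$ is the section of a box, whose finite endpoints are integers, by a hyperplane $\sum_j\pm u_j=m+\frac12$ with $m\in\mathbb Z$. This hyperplane contains no integer point and has no zero coefficient, so the system is nondegenerate. The piece is bounded because $\zeta$ is proper and nonnegative.

We proceed by downward induction. A piece of $Z_\ell$ is given by a diagonal sign matrix $\sigma$ and a piece $P$ of $Z_{\ell+1}$, and is empty if $P$ is. Let $\Lambda$ be a right inverse of $\Gamma_\ell$, and write
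$$\sigma u^\ell=y+\lambda_\ell^{-1}\Lambda\xi,\qquad\Gamma_\ell y=b_\ell .$$
Then $(y,\xi)$ are affine coordinates, and $\xi=u^{\ell+1}$ on the piece. In these coordinates the piece is
$$\xi\in P,\qquad y+\lambda_\ell^{-1}\Lambda\xi\ge0 .$$
As $\lambda_\ell\to\infty$, this tends to the nondegenerate system defining $Q_\ell\times P$. Choose $\lambda_\ell$ so large that Lemma 4 applies to each of the finitely many pairs $(\sigma,P)$ with $P$ nonempty.

The sign sequences on $Z_\ell$ are then exactly the concatenations of a sign vector occurring on $X(Q_\ell)$ with a sign sequence occurring on $Z_{\ell+1}$. So $Z_\ell$ and $X(Q_\ell)\times Z_{\ell+1}$ are polytopal complexes with isomorphic face posets, and are homeomorphic. ∎

**Theorem 15.** *For $L\ge2$ and large $R$, there is a nonempty open set of networks with $L$ hidden layers and $O(\log R)$ neurons whose simple members have at most $R$ regions, compact decision boundary, and $V\ge\beta\ge R^{\alpha-2^{-1-L/2}}$.*

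*Proof. Implementation.* The $\Gamma_\ell$ are positive, $|s|\ge s$, and $\zeta(s)\ge s-14$. So there are $c,C>0$ such that $f$ and every main neuron beyond the first layer are at least $c\|x\|_1-C$. These estimates hold with the same constants if each $|x_j|$ in (2) is replaced by something larger. Put
$$\rho=(C+1)/c,\qquad B=\rho+C+1,\qquad D=\{\|x\|_1\le\rho\}.$$

In the first layer, add auxiliary neurons $B-x_j$, and replace $|x_j|$ by
$$2\operatorname{ReLU}(x_j)+\operatorname{ReLU}(B-x_j)-B.$$
This is at least $|x_j|$, with equality on $D$. In each later layer, add auxiliary neurons $u^\ell_j+B$. These are positive everywhere, so they pass $u_j^\ell$ on to the next layer. The identities
$$|s|=2\operatorname{ReLU}(s)-s,\qquad\zeta(s)=2\sum_{a=0}^{14}(-1)^a\operatorname{ReLU}(s-a)-s$$
now give a fully-connected network $F_0$ of architecture $(d,2d_1,\dots,2d_{L-1},16w,1)$.

On $D$, the network $F_0$ equals $f$ and all auxiliary neurons are at least $1$. Outside the interior of $D$, all node maps beyond the first layer are at least $c'(1+\|x\|_1)$, for some $c'>0$.

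*Regions.* Perturbing the parameters by at most $\delta$ changes each node map by $O(\delta)(1+\|x\|_1)$. Let $F$ be a simple network sufficiently close to $F_0$. The node maps just listed remain positive in the places stated, and the regions of $F$ correspond to its sign sequences without zeros.

Outside $D$ only the first layer changes sign, so at most $2^{2d}$ such sequences occur there. On $D$ only the main neurons and the output change sign. For each $j$, the fifteen neurons $u^L_j-a$ remain strictly ordered on $D$, and so have at most $16$ patterns. With $S=d_1+\dots+d_{L-1}$, we obtain
$$R(F)\le2^{2d}+2^{S+4w+1}. \tag{6}$$

*Topology.* The decision boundary of $F$ lies in $D$. Its pieces are defined there by small perturbations of the systems in Lemma 14. By compactness, a system with no solution acquires none in $D$. By Lemma 4, the other systems keep their sets of tight inequalities, and their solutions stay in $D$. So the decision boundary has the face poset of $Z_1$. Lemmas 13 and 14 and the Künneth formula give
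$$\log_2\beta(F)\ge\alpha S+w\log_215-O(\log d). \tag{7}$$
Here and below, implied constants depend only on $L$. The first weight matrix has rank $d$, so $V(F)\ge\beta(F)$ by Lemma 11.

*The exponent.* Since $d_\ell=2^{(1-\ell)/2}d+O(1)$, we have $S=(2+\sqrt2)(d-w)+O(1)$, and hence
$$S+4w\ge(2+\sqrt2)d-O(1).$$
In particular the second term dominates in (6). Given $R$, take the largest $d$ for which the right side of (6) is at most $R$. Then $\log_2R=S+4w+O(1)$, and the network has $O(\log R)$ neurons. By (7),
$$\alpha-\frac{\log\beta(F)}{\log R}\le\frac{(4\alpha-\log_215)\,w}{S+4w}+o(1)\le\frac{1.18\sqrt2}{2+\sqrt2}\,2^{-L/2}+o(1).$$
The last coefficient is less than $0.49$, which proves the theorem. For $L=2$ the middle expression tends to $(4\alpha-\log_215)/(4+\sqrt2)<0.22$, giving an exponent above $1.05$. ∎

**Proof of Corollary 16.** The open sets in Theorem 15 contain generic, supertransversal networks. For $L\ge2$, part (1) therefore follows from Theorems 12 and 15.

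For $L=1$, Theorem 12 bounds both exponents by $1$. A generic sawtooth on $\mathbb R$ with $n$ hidden neurons and $n+1$ zeros has $2n+2$ regions, so both exponents equal $1$. The number $\alpha-1$ lies between $2^{-4}$ and $2^{-3/2}$, as required.

For part (2), put $\delta=2^{-4L}$ and take $F$ from Theorem 15 with $8L$ hidden layers. Then $\beta(F)\ge R^{\alpha-\delta/2}$, so Theorem 12 gives
$$2L\,R(F')^{\alpha-\delta}\ge R^{\alpha-\delta/2}.$$
Since $(\alpha-\delta/2)/(\alpha-\delta)>1+\delta/(2\alpha)>1+\delta/3$, the claim holds for large $R$. ∎
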